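\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tV}{\widetilde V}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\pi_{\mathrm{cov}}}
\newcommand{\one}{\mathbf 1}

\title{Fresh-Hyper: Minimax-Optimal Greedy Exploitation\\ for Every Truncation Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hyper algorithm of Wang et al.\ starts each episode with a bonus-free greedy policy and passes control to an exploration policy with probability $p$ per step. Its stated sample complexity in linear MDPs is $\tO(d^3H^4/\epsilon^2)$, with the dependence on $p$ suppressed. We show that Hyper needs $\Omega(d^2H^3/(p\epsilon^2))$ episodes, however its exploration policy is chosen. We then remove the factor $1/p$ from the leading term while keeping every repositioning policy greedy and bonus-free. Our algorithm, \textbf{Fresh-Hyper}, returns an $\epsilon$-optimal greedy policy after $\tO(d^2H^3/\epsilon^2+d^4H^6/(p\epsilon^{3/2}))$ episodes. The leading term is minimax optimal, and it does not grow when the curiosity coefficient is set too high. In particular, a vanishing fraction of non-greedy episodes suffices for the minimax rate. The proof shows that the sampling errors of greedy fits on small fresh buffers produce a good experimental design for a fit on a large buffer.
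\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent has to collect informative data and also turn that data into a good policy. Curiosity-driven methods assign both jobs to one policy, which maximizes the task reward plus a bonus with coefficient $\beta$. Wang et al.~\cite{hyper} observe that this makes performance sensitive to $\beta$, and their algorithm Hyper separates the jobs. An exploitation policy, trained without a bonus, \emph{repositions} the agent for a geometric number of steps with parameter $p$. An exploration policy then finishes the episode.

The main theorem of \cite{hyper} concerns linear MDPs of dimension $d$ and horizon $H$. It states that the exploitation policy becomes $\epsilon$-optimal after $\tO(d^3H^4/\epsilon^2)$ samples for any $p\in(0,1)$. The proof uses only the episodes with no repositioning and treats $1/p$ as a constant. Yet the locomotion experiments of \cite{hyper} use $p$ between $0.001$ and $0.01$.

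Better exploration algorithms are available. The minimax rate $\tO(d^2H^3/\epsilon^2)$ is attained in \cite{he,voql,zhao} by optimistic policies that control the whole episode. Running one of them in the episodes without repositioning gives the leading term $d^2H^3/(p\epsilon^2)$. Repositioning with the optimistic policy would remove $p$, but it would also undo the separation that Hyper is built on. We ask whether the minimax rate can be reached for every $p$ when repositioning is greedy.

We show that it can. Our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time algorithm, \textbf{Fresh-Hyper}, whose leading term is at most $\tO(d^2H^3/\epsilon^2)$ for every $p\in(0,1]$ and every $\beta$ above a threshold. This saves a factor $dH$ over the stated bound of \cite{hyper}, and a factor $1/p$ over running a minimax algorithm inside Hyper.
\item Every policy used for repositioning, and the policy returned, is greedy for a least-squares fit to observed rewards and transitions. No bonus or artificial noise is added to these fits, and no diversity assumption is made.
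\item We prove that repositioning with the exploitation learner of \cite{hyper} requires $\Omega(d^2H^3/(p\epsilon^2))$ episodes for \emph{every} exploration policy. Better exploration alone therefore cannot remove $1/p$.
\end{itemize}

\section{Preliminaries}
An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, horizon $H$, transitions $\PP_h$ and deterministic rewards $r_h\in[0,1]$. Initial states are drawn independently from a fixed unknown law. We write $V^\pi$ for the expected return of $\pi$ and $V^\star=\sup_\pi V^\pi$. A policy is $\epsilon$-optimal if $V^\star-V^\pi\le\epsilon$. For a function $f$ on states, $\PP_hf(s,a)$ and $\Var_hf(s,a)$ are the mean and variance of $f(s')$ for $s'\sim\PP_h(\cdot|s,a)$. Inside $\E_\pi$, a function indexed by $h$ is evaluated at $(s_h,a_h)$. We write $\|z\|_M=(z^\top Mz)^{1/2}$, and $\tO$ hides logarithmic factors. Sample complexity counts episodes.

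\paragraph{The repositioning protocol.} Each episode draws an independent length $L$ with $\Pr(L=l)=p(1-p)^l$ for $l\ge0$. An exploitation policy takes the first $\min\{L,H\}$ actions. The remaining actions, which form the exploration phase, may be chosen freely. We call an episode \emph{full} if $L=0$.

\section{Warm-up Example}
This section is an informal illustration and is not used in the proofs. Consider one decision between a safe arm of known value and a noisy arm that is better by $\epsilon$.

Suppose the greedy learner keeps all its data. With constant probability, the sample mean of the noisy arm stays below the safe value for a stretch of about $1/\epsilon^2$ pulls. Only full episodes pull that arm during the stretch, so it lasts about $1/(p\epsilon^2)$ episodes.

Suppose instead that we fit many greedy policies, each on a fresh buffer much smaller than $1/\epsilon^2$. Sampling error now exceeds the gap, so about half of these policies choose the noisy arm. Their mixture samples both arms at a constant rate, whatever $p$ is. One large buffer drawn from the mixture then identifies the better arm. Curiosity is needed only to put a few pulls of each arm into every small buffer.

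\section{Fresh-Hyper: Algorithm and Theoretical Results}
\begin{assumption}[Linear MDP, \cite{jin}]\label{ass}
There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\theta_h$ and unknown vectors of signed measures $\mathbf m_h$ such that $r_h=\phi^\top\theta_h$ and $\PP_h(\cdot|s,a)=\phi(s,a)^\top\mathbf m_h(\cdot)$. Moreover $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mathbf m_h\|\le\sqrt d$ for all measurable $f:\mathcal S\to[0,1]$.
\end{assumption}

In the algorithms and proofs we divide rewards by $H$, so that returns lie in $[0,1]$ and the target accuracy is $\epsilon_0=\epsilon/H$. Given a buffer size $n$ and a failure probability $\delta$, set
\[
\iota=\log\frac{2dHn}{\delta},\quad \lambda=\frac1n,\quad T=\lceil100dH\iota\rceil,\quad n_0=\Big\lfloor\frac nT\Big\rfloor,\quad \kappa=\frac{C_1d^3H^4\iota^3}{\sqrt\epsilon},\quad R=\Big\lceil3\log\frac4\delta\Big\rceil,
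\]
where $C_1$ is a large absolute constant.

\paragraph{Curiosity stage.} The algorithm begins with at most $pn$ full episodes of curiosity-driven exploration with coefficient $\beta$ (Algorithm~\ref{alg:cur} in Appendix~\ref{app:upper}). This stage returns matrices $\Sigma_h$ and the uniform mixture $\cov$ of the policies it ran. Put $x_h(s,a)=\|\phi(s,a)\|_{\Sigma_h^{-1}}$. A pair is \emph{familiar} at step $h$ if $\kappa x_h(s,a)^2<1$.

\paragraph{Greedy fits.} Given $k$ episodes and weight functions $\omega_h$, the \emph{fit} sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:fit}
\begin{gathered}
w_h=\arg\min_w\ \frac{\lambda k}{n}\|w\|^2+\sum_{i=1}^k\omega_h(s_h^i,a_h^i)\big(\phi(s_h^i,a_h^i)^\top w-r_h^i-V_{h+1}(s_{h+1}^i)\big)^2,\\
Q_h=\one\{\kappa x_h^2<1\}\,\phi^\top w_h,\qquad V_h=\max_aQ_h(\cdot,a).
\end{gathered}
\end{equation}
Its exploitation policy is greedy for $Q$. Let $\mu_0$ be a greedy policy for $Q=0$.

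\paragraph{Designs.} Given exploitation policies $\mu_0,\dots,\mu_{t-1}$, we run an episode as follows. Draw $j$ uniformly from $\{0,\dots,t-1\}$ and reposition with $\mu_j$. If $L=0$, run $\cov$ with probability $1/2$. In all other cases the exploration phase continues with $\mu_j$. This obeys the protocol, and the episode has the law of the mixture
\begin{equation}\label{eq:design}
\nu_t=\tfrac p2\,\cov+\big(1-\tfrac p2\big)\operatorname{Unif}\{\mu_0,\dots,\mu_{t-1}\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Provably Efficient \textbf{Fresh-Hyper}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:cur} to obtain $(\Sigma_h)_h$ and $\cov$.
\STATE \textit{Pilot.} Fit $n$ fresh episodes of $\nu_1$ with weights $\omega_h^\circ=1/(1+\kappa x_h^2)$, obtaining values $V^\circ$.
\STATE Let $\widehat\PP_hf$ be the prediction of the pilot regression with target $f(s_{h+1})$. Let $\hat v_h$ be $\widehat\PP_h[(V_{h+1}^\circ)^2]-(\widehat\PP_hV_{h+1}^\circ)^2$ clipped to $[0,1]$. From now on use $\omega_h=1/(\hat v_h+1/H+\kappa x_h^2)$.
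\FOR{$R$ independent repetitions}
\STATE Draw $t^\ast$ uniformly from $\{1,\dots,T\}$.
\STATE \textit{Small buffers.} For $t=1,\dots,t^\ast-1$, let $\mu_t$ be greedy for the fit to $n_0$ fresh episodes of $\nu_t$.
\STATE \textit{Large buffer.} Let the candidate be greedy for the fit to $n$ fresh episodes of $\nu_{t^\ast}$.
\STATE Run the candidate in both phases for $n$ episodes and record its average return.
\ENDFOR
\RETURN the candidate with the largest average return.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
Let $d_{\mathcal A}=\min\{d,\log(2|\mathcal A|)\}$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For all $p,\epsilon\in(0,1]$ and every $\beta$ above a threshold of order $\tO(d)$, Fresh-Hyper returns an $\epsilon$-optimal exploitation policy with high probability after
\[
\tO\left(\frac{d\,d_{\mathcal A}H^3}{\epsilon^2}+\frac1p\Big(\frac{d^4H^6}{\epsilon^{3/2}}+\frac{\beta^2dH^3}{\epsilon}\Big)\right)
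\]
episodes.
\end{theorem}

The leading term is at most $\tO(d^2H^3/\epsilon^2)$ and contains neither $p$ nor $\beta$. With $\beta$ at its threshold, the whole bound is $\tO(d^2H^3/\epsilon^2)$ as soon as $p\ge d^2H^3\sqrt\epsilon$. At that value of $p$, only $\tO(d^4H^6/\epsilon^{3/2})$ episodes contain a non-greedy action.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. Let $H\ge8$, $\epsilon\le1/32$, $d\ge C\log(H/\epsilon)$ and $p\in[\epsilon^2/H^3,1]$. Suppose an algorithm repositions as in \cite{hyper}: greedily for clipped, unweighted least-squares value iteration with ridge parameter $1$, refitted after each full episode on all episodes before it (or up to it). Its exploration phase and its output may be arbitrary. Then on some linear MDP with $|\mathcal A|\le2^d$, its output after $K\le c_0d^2H^3/(p\epsilon^2)$ episodes fails to be $\epsilon$-optimal with probability at least $1/2$.
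\end{theorem}

When $p=1$ there is no repositioning, so Theorem~\ref{thm:lower} covers every algorithm. Thus $d^2H^3/\epsilon^2$ is the optimal leading term in the worst case. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{remark}
Theorem~\ref{thm:lower} shows that the bound of \cite{hyper} cannot hold uniformly in $p$. Separately, the proof in \cite{hyper} uses a lemma asserting that a pessimistic $Q$-function lies below $Q^\pi$ for every $\pi$. Its induction does not go through, because the pessimistic state value maximizes over actions and $V^\pi_h$ does not. We use no result of \cite{hyper}.
\end{remark}

\section{Repositioning \& Exploration}
\subsection{Fresh Buffers \& Earlier Policies}
A greedy fit is exactly optimal for a reward perturbed by its own regression error $\Delta$. What it gains from $\Delta$ is small unless it visits features that the design covers poorly. Adding the policy to the design repairs this, and a determinant argument shows that repairs are needed in only $\tO(dH)$ rounds. In most rounds, therefore, no policy can gain much from $\Delta$.

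Running that many rounds with large buffers would cost an extra factor $dH$. Freshness avoids this cost. For a fixed design, the error of a fit to $k$ fresh episodes is close in law to $k^{-1/2}$ times a Gaussian vector that does not depend on $k$. A design that is good for small buffers is therefore good for large ones.

\subsection{Truncation Probability $p$}
Full episodes have two tasks. They make unfamiliar pairs rare, and they limit the influence of each sample so that the Gaussian approximation holds. Both tasks cost $o(\epsilon^{-2})$ episodes, which is why $p$ and $\beta$ appear only in lower-order terms. The ridge parameter must also be small. Shrinkage suppresses the errors that drive the greedy policies, and the proof of Theorem~\ref{thm:lower} exploits this.

\section{Related Work}
The analysis of Hyper \cite{hyper} builds on LSVI-UCB \cite{jin}. The minimax rate was reached in \cite{he,voql} through variance-weighted regression and a split of the regression target into a fixed function and a small remainder. Zhao et al.~\cite{zhao} reduced the additive regret term to $\tO(d^5H^4)$. We use both devices, as well as the uncertainty-dependent weights of \cite{zhougu}.

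Our curiosity stage is a self-contained version of a result of Wagenmaker et al.~\cite{wagen}: all but an $\epsilon$-probable part of a linear MDP can be covered at cost proportional to $1/\epsilon$. Assigning value zero to the uncovered part follows \cite{sherman,cassel}. Mixtures of earlier policies serve as covers in \cite{pcpg}, where the policies are trained with bonuses. Zanette et al.~\cite{zanette} combine a non-adaptive design with a greedy fit in contextual bandits, and the finite-action factor $d_{\mathcal A}$ comes from that line of work.

Greedy learning succeeds in contextual bandits with diverse contexts \cite{bastani}. Randomized value functions \cite{osband} and FRANCIS \cite{francis} explore by injecting Gaussian noise. The closest idea to ours is due to Immorlica et al.~\cite{immorlica}, who make myopic agents explore a multi-armed bandit by showing them separate parts of the history. Our addition is the transfer of a design from small buffers to large ones, which yields the minimax leading term in linear MDPs.

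\section{Conclusion}
Greedy, bonus-free repositioning is compatible with the minimax leading term for every truncation probability, although the original exploitation learner pays a factor $1/p$. The gain appears at small $\epsilon$. Our lower-order terms are large, and we do not claim that they are optimal. The guarantee concerns the returned policy under a fixed initial distribution, and is not a regret bound for the intermediate policies.

\appendix
\section{Proof of Efficiency of Fresh-Hyper}\label{app:upper}

\begin{algorithm}[ht]
\caption{Curiosity stage}\label{alg:cur}
\begin{algorithmic}[1]
\STATE Let $J$ be the largest integer with $N:=2^J-1\le pn$. Set $\Sigma_h=\lambda I$ and $U_h\equiv1$ for $h\le H$. Throughout, $U_{H+1}=W^t_{H+1}=0$. Episodes that are not full follow $\mu_0$ and are discarded.
\FOR{epoch $j=0,\dots,J-1$}
\STATE Set $\Lambda_h=\lambda I$ for all $h$.
\FOR{each of the next $2^j$ full episodes $t$}
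\STATE Put $x_h^t=\|\phi\|_{\Sigma_h^{-1}}$, $c_h^t=\min\{1,\kappa(x_h^t)^2\}$, $y_h^t=\|\phi\|_{\Lambda_h^{-1}}$ and $\tau_h^t=U_h+1/n+\beta y_h^t+(\beta y_h^t)^2$.
\STATE For $h=H,\dots,1$, with $i$ ranging over the earlier full episodes of this epoch, set
\[
\widehat Q_h^t=c_h^t+\beta y_h^t+\phi^\top\Lambda_h^{-1}\sum_i\frac{\phi(s_h^i,a_h^i)\,W_{h+1}^t(s_{h+1}^i)}{\tau_h^i(s_h^i,a_h^i)},
\]
and let $W_h^t(s)$ be $\max_a\widehat Q_h^t(s,a)$ clipped to $[0,U_h(s)]$.
\STATE Run the policy $\pi^t$ that is greedy for $\widehat Q^t$. At each visited pair, add $\phi\phi^\top/\tau_h^t$ to $\Lambda_h$ and $\phi\phi^\top/(1+\kappa(x_h^t)^2)$ to $\Sigma_h$.
\ENDFOR
\STATE Replace $U_h$ by the pointwise minimum of the functions $W_h^t$ of this epoch.
\ENDFOR
\RETURN $(\Sigma_h)_h$ and $\cov=\operatorname{Unif}\{\pi^1,\dots,\pi^N\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
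There are absolute constants $C_0,C_1,C_2$ with the following property. Under Assumption~\ref{ass}, let $p,\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $\beta\ge C_0d\sqrt\iota$ and
\begin{equation}\label{eq:n}
n\ge C_2\,\iota^4\left(\frac{d\,d_{\mathcal A}H^3}{\epsilon^2}+\frac{d^4H^6}{p\,\epsilon^{3/2}}+\frac{\beta^2dH^3}{p\,\epsilon}\right).
\end{equation}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} uses at most $3(R+1)n$ episodes, runs in time polynomial in $n$ and $|\mathcal A|$, and returns an $\epsilon$-optimal policy.
\end{theorem}

Below, $C$ denotes an absolute constant that may change between lines and does not depend on $C_0,C_1,C_2$. Those three are chosen large, in that order. By \eqref{eq:n} we have $\kappa,\beta\le n$, $N\ge pn/3$ and $T\le n/n_0\le2T$. We abbreviate $\phi_h=\phi(s_h,a_h)$ and $c_h=\min\{1,\kappa x_h^2\}$.

\subsection{The Curiosity Stage}
\begin{lemma}[Coverage]\label{lem:cover}
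With probability at least $1-\delta/4$, Algorithm~\ref{alg:cur} ends within $2n$ episodes, and
\begin{align}
&\E_\pi\min\Big\{1,\sum_hc_h\Big\}\le\vartheta:=\epsilon_0/10\quad\text{for every policy }\pi,\label{eq:cover}\\
&\Sigma_h\preceq4\big(\lambda I+N\,\E_{\cov}[\omega_h^\circ\phi_h\phi_h^\top]\big)\quad\text{for every }h.\label{eq:replay}
\end{align}
\end{lemma}
\begin{proof}
The bound on the number of episodes is a Chernoff bound.

\emph{Optimism.} Call a sequence of functions $F_h:\mathcal S\to[0,1]$ with $F_{H+1}=0$ an \emph{envelope at time $t$} if
\[
F_h(s)\ge\min\{1,\ c_h^t(s,a)+\PP_hF_{h+1}(s,a)\}\quad\text{for all }s,a,h.
\]
An envelope satisfies $\PP_hF_{h+1}\le F_h$. It remains an envelope later, because $c^t$ decreases with $t$. A pointwise minimum of envelopes is an envelope, and so is the initial $U$.

Condition on the start of an epoch, and suppose that $U$ is an envelope. Each $W_{h+1}^t$ is obtained by clipping
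\[
\max_a\big[\min\{1,\phi^\top M_1\phi\}+(\phi^\top M_2\phi)^{1/2}+\phi^\top w\big]
\]
to $[0,U_{h+1}]$, where $M_1,M_2\succeq0$ and $w$ have norm at most $n^C$. Lemma~\ref{lem:reg} therefore applies with $D=d^2$. At each sample of the epoch,
\[
\Var_hW_{h+1}^t\le\PP_hU_{h+1}\le U_h\le\tau_h^i,\qquad \|\phi\|_{\Lambda_h^{-1}}/\tau_h^i\le y_h^i/\tau_h^i\le1/\beta.
\]
Including the ridge bias, the regression estimates $\PP_hW_{h+1}^t$ to within
$C(d\sqrt\iota+d^2\iota/\beta+\sqrt{\lambda d})\,y_h^t\le\beta y_h^t$. Hence
\begin{equation}\label{eq:opt}
0\le\widehat Q_h^t-c_h^t-\PP_hW_{h+1}^t\le2\beta y_h^t .
\end{equation}
It follows that $W_h^t=\min\{U_h,\max_a\widehat Q_h^t\}$. Both entries of this minimum are at least $\min\{1,c_h^t+\PP_hW_{h+1}^t\}$, the first because $W^t\le U$. So $W^t$ is an envelope, and so is the next $U$. By induction, \eqref{eq:opt} holds in all epochs.

\emph{The envelopes shrink.} Let $u_j=\E\,U_1(s_1)$ at the start of epoch $j$. Then $\E_\pi U_h\le u_j$ for all $\pi$ and $h$. Dropping the indices $t,h$, put $g=x^2/(1+\kappa x^2)$ and $g'=y^2/\tau$. Both lie in $[0,1]$, and
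\[
c\le2\kappa g,\qquad\min\{1,\beta y\}\le\beta\sqrt{2g'(U+1/n)}+4\beta^2g'.
\]
For the second inequality, either $\tau\le2(U+1/n)$ and the first term suffices, or $\tau\le2\beta y(1+\beta y)$ and the second does.

An update multiplies $\det\Sigma_h$ by $1+g$ and $\det\Lambda_h$ by $1+g'$. So the realized values of $g+g'$ sum to at most $CdH\iota$ over an epoch. By Lemma~\ref{lem:mult}, so do their expectations under the policies $\pi^t$. Unrolling \eqref{eq:opt} and using $W^t\le1$ gives
$\E\,W_1^t(s_1)\le\sum_h\E_{\pi^t}[c_h^t+2\min\{1,\beta y_h^t\}]$.
Averaging over the epoch and applying Cauchy--Schwarz,
\[
u_{j+1}\le\frac{C(\kappa+\beta^2)dH\iota}{2^j}+C\beta\sqrt{\frac{dH^2\iota\,(u_j+1/n)}{2^j}}\le\frac{u_j}4+\frac{C(\kappa dH+\beta^2dH^2)\iota}{2^j}.
\]
Thus $u_J\le C(\kappa dH+\beta^2dH^2)\iota/N$, which is at most $\vartheta$ by \eqref{eq:n}. By backward induction, the final $U_h(s)$ is at least the expectation of $\min\{1,\sum_{l\ge h}c_l\}$ from $s$ under any policy. This proves \eqref{eq:cover}.

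\emph{Replay.} Fix $h$. For $\|z\|\le\lambda^{-1/2}$, let $X_t(z)$ be the value of $\min\{1/\kappa,\langle z,\phi\rangle^2/(1+\kappa(x_h^t)^2)\}$ at step $h$ of full episode $t$. Apply Lemma~\ref{lem:mult} on an $n^{-C}$-net of vectors $z$, and use $x_h^t\ge x_h$. Since $Cd\iota/\kappa\le1/4$, we get for all such $z$
\[
\sum_tX_t(z)\le2N\,\E_{\cov}[\omega_h^\circ\langle z,\phi_h\rangle^2]+\tfrac12 .
\]
If $\|z\|_{\Sigma_h}=1$, then $|\langle z,\phi\rangle|\le x_h^t$. The minimum in $X_t$ is then inactive, so $\lambda\|z\|^2+\sum_tX_t(z)=1$. This gives \eqref{eq:replay}.

Each of the $O(HJ)$ uses of Lemmas~\ref{lem:mult} and~\ref{lem:reg} is made with failure probability $e^{-10\iota}$, and a union bound finishes the proof.
\end{proof}

From now on we condition on an outcome of the curiosity stage that satisfies Lemma~\ref{lem:cover}. The familiar pairs are then fixed.

\subsection{Greedy Fits as Perturbed Planning}
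Consider the \emph{stopped} MDP, in which an unfamiliar pair ends the episode with no further reward. Let $\tV_h\in[0,1]$ be its optimal value function, $\pi^\star$ an optimal policy, and $v_h=\Var_h\tV_{h+1}$. Write $\tE_\pi f_h$ for the expectation of $f_h$ times the indicator that the pairs at steps $1,\dots,h$ are all familiar. Define
\[
\gap(\pi)=\sum_h(\tE_{\pi^\star}r_h-\tE_\pi r_h),\qquad\psi^\pi=(\tE_\pi\phi_h)_{h\le H}\in\mathbb R^{dH},\qquad|z|_*=\sup_\pi|\langle\psi^\pi,z\rangle|.
\]
The \emph{error} of a fit is $\Delta=(\Delta_h)_h$, where $\Delta_h=w_h-\theta_h-\int V_{h+1}\,d\mathbf m_h$. For a family of matrices $M=(M_h)_h$, put $\|z\|_M^2=\sum_h\|z_h\|_{M_h}^2$.

\begin{lemma}\label{lem:plan}
The greedy policy of a fit maximizes $\langle\psi^\pi,\Delta\rangle-\gap(\pi)$. Moreover, for all $\pi$ and $z$,
\[
V^\star-V^\pi\le\gap(\pi)+\vartheta,\qquad\sum_h\tE_\pi v_h\le1,\qquad|z|_*\le\sqrt{H\vartheta/\kappa}\,\|z\|_\Sigma .
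\]
\end{lemma}
\begin{proof}
At familiar pairs $Q_h=r_h+\phi^\top\Delta_h+\PP_hV_{h+1}$, and elsewhere $Q_h=0$. These are the optimality equations of the stopped MDP with rewards $r_h+\phi^\top\Delta_h$, which proves the first claim.

By \eqref{eq:cover}, every policy is stopped with probability at most $\vartheta$. Stopping lowers a return by between $0$ and $1$, and the first inequality follows.

Let $F(u)=2u-u^2$, which is nonnegative and increasing on $[0,1]$. At a familiar pair $\tV_h\ge\PP_h\tV_{h+1}$, so
\[
F(\tV_h)-\PP_hF(\tV_{h+1})\ge F(\PP_h\tV_{h+1})-\PP_hF(\tV_{h+1})=v_h.
\]
Telescoping gives the second inequality.

Finally, $\tE_\pi x_h^2\le\E_\pi c_h/\kappa\le\vartheta/\kappa$ and $|\phi^\top z_h|\le x_h\|z_h\|_{\Sigma_h}$. Cauchy--Schwarz gives the third.
\end{proof}

\subsection{The Error of One Fit}
Call fixed weight functions \emph{admissible} if, everywhere,
\[
\omega_h^\circ/2\le\omega_h\le H,\qquad\omega_hv_h\le1,\qquad\omega_hx_h^2\le1/\kappa.
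\]
The pilot weights $\omega^\circ$ are admissible. Fix admissible weights, a design $\nu$ of the form \eqref{eq:design}, and $k\in\{n_0,n\}$. Put
\[
B_h=\frac\lambda nI+\E_\nu[\omega_h\phi_h\phi_h^\top],\qquad b=4\sqrt{\frac n{k\kappa}},\qquad \gamma=dH^{3/2}\iota\,b .
\]
By \eqref{eq:replay} and $N\le pn$, we have $\Sigma_h\preceq16nB_h$. Therefore
\begin{equation}\label{eq:lev}
\omega_h\|\phi\|_{B_h^{-1}}^2\le kb^2\ \text{ everywhere},\qquad\|\phi\|_{B_h^{-1}}^2\le kb^2\ \text{ at familiar pairs}.
\end{equation}
Since $b^2\le32T/\kappa$, we have $\gamma\le C\epsilon^{1/4}/\sqrt{C_1}$. This is smaller than any prescribed absolute constant when $C_1$ is large. Also $\kappa^{-1/2}\le\epsilon^{1/4}/(H^2\sqrt{C_1})$. So for each absolute constant $C$ used below, Lemma~\ref{lem:plan} gives
\begin{equation}\label{eq:small}
\sqrt n\,\|z\|_B\le C\sqrt H\,\gamma\quad\Longrightarrow\quad|z|_*\le4CH\gamma\sqrt{\vartheta/\kappa}\le\epsilon_0/80 .
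\end{equation}

For a buffer of $k$ independent episodes of $\nu$, define
\[
\eta_h^i(f)=f(s_{h+1}^i)-\PP_hf(s_h^i,a_h^i),\qquad g_h(f)=\frac1k\sum_i\omega_h^i\phi_h^i\eta_h^i(f),\qquad\xi_h=B_h^{-1}g_h(\tV_{h+1}).
\]

\begin{lemma}[Linearization]\label{lem:lin}
With probability at least $1-\delta/100$, the fit satisfies, for all $h$,
\[
\sqrt k\,\|\xi_h\|_{B_h}\le C\sqrt{d\iota},\qquad\sqrt k\,\|\Delta_h-\xi_h\|_{B_h}\le C\gamma,\qquad\|V_h-\tV_h\|_\infty\le CHb\sqrt{d\iota}.
\]
On the same event, the regressions with targets $V_{h+1}$ and $V_{h+1}^2$ have error at most $Cb\sqrt{dH\iota}$ at familiar pairs.
\end{lemma}
\begin{proof}
Let $\widehat B_h=\frac\lambda nI+\frac1k\sum_i\omega_h^i\phi_h^i(\phi_h^i)^\top$. By \eqref{eq:lev} and Lemma~\ref{lem:known}(a),
\[
\|B_h^{-1/2}\widehat B_hB_h^{-1/2}-I\|\le Cb\sqrt\iota\le1/2 .
\]
Consider the functions $f=\max_a\one\{\kappa x_{h+1}^2<1\}\phi^\top w$ with $\|w\|\le n^C$ and $\|f\|_\infty\le2$. Let $\mathcal F$ consist of these, their squares, their differences from $\tV_{h+1}$, and $\tV_{h+1}$ itself. Apply Lemma~\ref{lem:reg} to $\mathcal F$ with $D=d$. By \eqref{eq:lev}, $\omega_h\|\phi\|_{(k\widehat B_h)^{-1}}\le b\sqrt{2H}$, and we have $dH\iota b^2\le1$. Hence
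\begin{equation}\label{eq:g}
\sqrt k\,\|g_h(\tV_{h+1})\|_{B_h^{-1}}\le C\sqrt{d\iota},\qquad\sqrt k\,\|g_h(f)\|_{B_h^{-1}}\le C\sqrt{dH\iota}\,\|f\|_\infty+C/n\quad(f\in\mathcal F).
\end{equation}
The first bound uses $\omega_hv_h\le1$ and is the claim about $\xi_h$. The second uses $\omega_h\le H$.

Let $C'\sqrt{d\iota}$ denote the first bound in \eqref{eq:g}, and put $\zeta=b(C'\sqrt{d\iota}+1)$, so that $H\zeta\le1$. We prove $\|V_h-\tV_h\|_\infty\le(H+1-h)\zeta$ by backward induction. Assume it at the steps after $h$. Then $V_{h+1}$ and $V_{h+1}-\tV_{h+1}$ lie in $\mathcal F$. With $\bar w=\theta_h+\int V_{h+1}\,d\mathbf m_h$, which has norm at most $C\sqrt d$, the normal equations give
\[
\Delta_h-\xi_h=(\widehat B_h^{-1}-B_h^{-1})g_h(\tV_{h+1})+\widehat B_h^{-1}g_h(V_{h+1}-\tV_{h+1})-\tfrac\lambda n\widehat B_h^{-1}\bar w .
\]
In the norm $\sqrt k\|\cdot\|_{B_h}$, the three terms are at most
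\[
Cb\iota\sqrt d,\qquad C\sqrt{dH\iota}\,H\zeta+C/n,\qquad C\sqrt{d/n}.
\]
Since $b\ge n^{-1/2}$, their sum is at most $C\gamma\le1$. By \eqref{eq:lev}, $|\phi^\top\Delta_h|\le\zeta$ at familiar pairs. Comparing the optimality equations for $V_h$ and $\tV_h$ completes the induction.

The last claim follows from \eqref{eq:lev}, the second bound in \eqref{eq:g}, and the same estimate of the ridge term.
\end{proof}

\begin{lemma}[Variance weights]\label{lem:weights}
With probability at least $1-\delta/100$, the weights in line 3 of Algorithm~\ref{alg:main} are admissible and $\sum_h\tE_\pi[1/\omega_h]\le4$ for every $\pi$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lin} to the pilot, for which $b=4/\sqrt\kappa$. At familiar pairs it gives $|\hat v_h-v_h|\le CH\sqrt{d\iota/\kappa}\le1/H$, and so $v_h\le1/\omega_h\le v_h+2/H+c_h$. At other pairs $1/\omega_h\ge1\ge v_h$. The remaining conditions for admissibility hold by definition. By Lemma~\ref{lem:plan} and \eqref{eq:cover}, the sum is at most $1+2+H\vartheta\le4$.
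\end{proof}

We now also condition on such weights. The next lemma links the two buffer sizes.

\begin{lemma}[A common Gaussian approximation]\label{lem:gauss}
For each design $\nu$ there is a centered Gaussian vector $G_\nu\in\mathbb R^{dH}$ with the following property. For each $k\in\{n_0,n\}$, the error $\Delta$ of a fit to $k$ episodes of $\nu$ can be coupled with $G_\nu$ so that
\[
\Pr\Big(\big|\sqrt{k/n}\,\Delta-G_\nu\big|_*>\epsilon_0/40\Big)\le0.02 .
\]
\end{lemma}
\begin{proof}
The vectors $X_i=\big(B_h^{-1/2}\omega_h^i\phi_h^i\eta_h^i(\tV_{h+1})\big)_{h\le H}$ are independent and centered, and their common law does not depend on $k$. By \eqref{eq:lev}, $\|X_i\|\le Hb\sqrt k$. Let $Z$ be a centered Gaussian vector with the same covariance, and put $G_\nu=n^{-1/2}B^{-1/2}Z$, where $B$ acts blockwise.

We have $\sqrt kB^{1/2}\xi=k^{-1/2}\sum_iX_i$. By Lemma~\ref{lem:known}(b) and Markov's inequality, there is a coupling under which, with probability at least $0.99$,
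\[
\sqrt n\,\big\|\sqrt{k/n}\,\xi-G_\nu\big\|_B\le50\sqrt{dH}\,Hb\,(1+\log k)\le C\gamma .
\]
Lemma~\ref{lem:lin} gives $\sqrt k\|\Delta-\xi\|_B\le C\sqrt H\gamma$ with probability at least $0.99$. Apply \eqref{eq:small} to both differences.
\end{proof}

\subsection{Small Buffers Find a Good Design}
Let $\varsigma=\sqrt{n_0/n}\le1/2$ and define
\[
\Theta(z)=\sup_\pi\big[\langle\psi^\pi,z\rangle-\varsigma\gap(\pi)\big].
\]
This function is $1$-Lipschitz for $|\cdot|_*$. For the analysis, let one repetition run all $T$ rounds with small buffers, and draw $t^\ast$ independently of them. This does not change the law of $\nu_{t^\ast}$. Let $\Delta^t$ be the error of the fit in round $t$.

\begin{lemma}\label{lem:design}
With probability at least $0.95$, $\Theta(\varsigma\Delta^{t^\ast})\le\epsilon_0/8$.
\end{lemma}
\begin{proof}
\emph{Most greedy policies are already covered.} Put
\[
M_{t,h}=\E_{\mu_t}[\omega_h\phi_h\phi_h^\top],\qquad A_{t,h}=\frac\lambda nI+\frac1{2T}\sum_{j<t}M_{j,h},\qquad \ell_t=\sum_h\tr(A_{t,h}^{-1}M_{t,h}).
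\]
Since $\det(I+M)\ge1+\tr M$ for $M\succeq0$,
\[
\sum_{t=1}^T\log\Big(1+\frac{\ell_t}{2T}\Big)\le\sum_h\log\frac{\det A_{T+1,h}}{\det A_{1,h}}\le dH\log(1+Hn^2)\le2dH\iota .
\]
So at most $3dH\iota\le0.03T$ rounds have $\ell_t>2T$. The matrices $B_h$ of the design $\nu_t$ satisfy $B_h\succeq A_{t,h}$. In every other round, Cauchy--Schwarz and Lemma~\ref{lem:weights} therefore give
\begin{equation}\label{eq:self}
\sum_h\tE_{\mu_t}\|\phi_h\|_{B_h^{-1}}\le\sqrt{4\ell_t}\le\sqrt{8T}.
\end{equation}

\emph{The noise at a pair.} Fix $t$ and condition on $\nu_t$. We claim that with probability at least $0.98$, the event of Lemma~\ref{lem:lin} holds and
\begin{equation}\label{eq:noise}
\langle\psi^\pi,\xi\rangle\le C\sqrt{d_{\mathcal A}\iota/n_0}\,\sum_h\tE_\pi\|\phi_h\|_{B_h^{-1}}+1/n\quad\text{for every }\pi .
\end{equation}
If $d_{\mathcal A}=d$, this follows from the bound on $\|\xi_h\|_{B_h}$.

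Otherwise, fix $(s,a,h)$. Then $\phi^\top\xi_h$ is a sum of independent centered terms. Their total variance is at most $\|\phi\|_{B_h^{-1}}^2/n_0$, and each is bounded by $\|\phi\|_{B_h^{-1}}b\sqrt{H/n_0}$. Call $s$ \emph{bad} at step $h$ if $|\phi^\top\xi_h|>C\sqrt{d_{\mathcal A}\iota/n_0}\,\|\phi\|_{B_h^{-1}}$ for some action. By Bernstein's inequality, $dH\iota b^2\le1$ and a union bound over actions, each state is bad with probability at most $e^{-10\iota}$.

Choose pairs $(s^j,a^j)$ whose features form a basis of the span of all features, with absolute determinant at least half the supremum. This is a barycentric spanner \cite{ak}: by Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. For $h\ge2$, the law of $s_h$ under any policy is therefore dominated by the fixed measure $\varrho_h=2\sum_j\PP_{h-1}(\cdot|s^j,a^j)$, which has mass at most $2d$. Let $\varrho_1$ be the initial law. By Fubini's theorem and Markov's inequality, $\sum_h\varrho_h(\text{bad at step }h)\le1/n$ with probability at least $0.99$. At familiar pairs, Lemma~\ref{lem:lin} and \eqref{eq:lev} give $|\phi^\top\xi_h|\le Cb\sqrt{d\iota}\le1$. So bad states contribute at most $1/n$, which proves \eqref{eq:noise}.

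\emph{Conclusion.} With probability at least $0.95$, all these events hold at $t=t^\ast$. By Lemma~\ref{lem:plan}, $\mu_t$ attains the supremum in $\Theta(\varsigma\Delta^t)$. Using $\gap\ge0$ and then \eqref{eq:small}, \eqref{eq:self} and \eqref{eq:noise},
\[
\Theta(\varsigma\Delta^t)\le\varsigma\langle\psi^{\mu_t},\xi\rangle+|\varsigma(\Delta^t-\xi)|_*\le C\iota\sqrt{\frac{d\,d_{\mathcal A}H}n}+\frac{\epsilon_0}{80}.
\]
By \eqref{eq:n}, this is at most $\epsilon_0/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one repetition and write $\nu=\nu_{t^\ast}$. Given $\nu$, apply Lemma~\ref{lem:gauss} with $k=n_0$, and then average over $\nu$. Together with Lemma~\ref{lem:design}, this shows that $\Theta(G_\nu)\le6\epsilon_0/40$ with probability at least $0.93$. By symmetry, $\langle\psi^{\pi^\star},G_\nu\rangle\ge0$ with probability at least $1/2$.

Now apply Lemma~\ref{lem:gauss} with $k=n$. With probability at least $0.93-0.5-0.02>1/3$, the error $\Delta$ of the large fit satisfies
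\[
\Theta(\Delta)\le7\epsilon_0/40,\qquad\langle\psi^{\pi^\star},\Delta\rangle\ge-\epsilon_0/40 .
\]
On this event, Lemma~\ref{lem:plan} shows that the candidate $\mu$ obeys
\[
\gap(\mu)\le\langle\psi^\mu,\Delta\rangle-\langle\psi^{\pi^\star},\Delta\rangle\le\Theta(\Delta)+\varsigma\gap(\mu)+\frac{\epsilon_0}{40}\le\frac{\epsilon_0}5+\frac12\gap(\mu).
\]
Hence $V^\star-V^\mu\le2\epsilon_0/5+\vartheta=\epsilon_0/2$.

The repetitions are independent given the curiosity stage and the pilot. So some candidate is $\epsilon_0/2$-optimal, except with probability $(2/3)^R\le\delta/4$. By Hoeffding's inequality and \eqref{eq:n}, all recorded averages are accurate to $\epsilon_0/4$, except with probability $\delta/4$. The returned policy is then $\epsilon_0$-optimal, which means $\epsilon$-optimal in the original scale. With Lemmas~\ref{lem:cover} and~\ref{lem:weights}, the total failure probability is below $\delta$.

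The curiosity stage and the pilot use at most $3n$ episodes together, and each repetition uses at most $3n$. All functions are stored through polynomially many vectors and $d\times d$ matrices, and they are evaluated only at observed states. This gives the running time.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
We place a safe option in front of a hypercube instance in the style of \cite{zgs}. Rewards are again divided by $H$. Let $c$ be a small absolute constant, chosen before the constant $C$ of Theorem~\ref{thm:lower}. Put
\[
q=d-8,\qquad\alpha=64\epsilon/H\le2/H,\qquad\eta=\alpha/q,\qquad H'=\lfloor H/2\rfloor,\qquad N_*=\lfloor cH/\eta^2\rfloor .
\]
It suffices to treat $K\le N_*/(2p)$.

\paragraph{The instance.} The actions are $\{\pm1\}^q$. The features use $q$ coordinates for the action and five further orthonormal vectors $e_{\rm safe},e_w,e_x,e_g,e_z$. The hidden vectors $\sigma_2,\dots,\sigma_{H'}\in\{\pm1\}^q$ are uniform and independent, and $\sigma_h=0$ at other steps.
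\begin{itemize}
\item States $g$ and $z$ are absorbing, with features $e_g$ and $e_z$. The only reward is at $g$, which pays $1/H$ at each step $h>H'$. Put $\rho=(H-H')/H\ge1/2$.
\item The feature $e_{\rm safe}$ leads to $g$ with probability $1/2+\alpha/8$, and otherwise to $z$.
\item State $w$ has feature $e_w$. At steps $h<H'$ this feature leads to $x$ with probability $1/H$, and otherwise to $w$. At later steps it leads to $g$ or $z$ with equal probability.
\item At state $x$, action $a$ has feature $e_x/2+\eta a$. It leads to $g$ with probability $1/2+\eta\langle a,\sigma_h\rangle$, and otherwise to $z$.
\item There are two equally likely initial states. At one of them, all actions have feature $e_{\rm safe}$. At the other, the \emph{gate}, actions with $a_1=1$ have feature $e_{\rm safe}$ and the rest have feature $e_w$. Choosing $e_w$ at the gate is an \emph{entry}.
\end{itemize}
On the coordinates used by $x$, take $\mathbf m_h(g)=e_x+\sigma_h$ and $\mathbf m_h(z)=e_x-\sigma_h$. Then $\|\int f\,d\mathbf m_h\|^2\le q+8$ for $0\le f\le1$, so Assumption~\ref{ass} holds.

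An entry reaches $x$ at a given step $h\in[2,H']$ with probability in $[1/(2H),1/H]$, and at some step with probability at least $1/4$. So the optimal value at the gate is at least $\rho(1/2+\alpha/4)$. For a policy, let $a_h\in[-1,1]^q$ be its mean action given that it is at $x$ at step $h$, or zero if it never is. If
\begin{equation}\label{eq:fail}
\frac1H\sum_h\frac{|\langle a_h,\sigma_h\rangle|}q\le\frac18,
\end{equation}
then its value at the gate is at most $\rho(1/2+\alpha/8)$. It therefore loses at least $\alpha/32>\epsilon_0$ overall.

Let $\tau$ be the first episode count $t$ at which one of the following holds:
\begin{enumerate}
\item[(i)] $t=K$;
\item[(ii)] there have been $3N_*$ entries;
\item[(iii)] there have been at least $N_*$ entries, and the learner's fit to the first $t$ episodes does not strictly prefer $e_{\rm safe}$ at the gate.
\end{enumerate}
Let $\mathcal D$ consist of the first $\tau$ episodes and the algorithm's randomness. Let $n_h$ count the visits to $x$ at step $h$ in $\mathcal D$, so that $\sum_hn_h\le3N_*$. The next lemma uses the information method of \cite{russo}.

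\begin{lemma}\label{lem:info}
If $0\preceq A_h\preceq I$ are $q\times q$ matrices determined by $\mathcal D$, then
\[
\E\sum_h\sigma_h^\top A_h\sigma_h\le264\,cqH+2\,\E\sum_h\tr A_h .
\]
In particular, $\E\sum_h\langle a_h,\sigma_h\rangle^2/q^2\le(264c+2/q)H$ for any $a_h\in[-1,1]^q$ determined by $\mathcal D$.
\end{lemma}
\begin{proof}
Flipping one coordinate of $\sigma_h$ changes a Bernoulli parameter in $[1/4,3/4]$ by $2\eta$. This costs relative entropy at most $22\eta^2$ per visit to $x$ at step $h$. Since the coordinates are independent, the mutual information satisfies
\[
I(\sigma;\mathcal D)\le\sum_{h,i}I(\sigma_{h,i};\mathcal D\mid\text{all other coordinates})\le22\eta^2q\,\E\sum_hn_h\le66\,cqH.
\]
For fixed $0\preceq A\preceq I$ and a standard Gaussian vector $Z$,
\[
\E e^{\sigma_h^\top A\sigma_h/4}=\E e^{\langle(A/2)^{1/2}Z,\sigma_h\rangle}\le\E e^{Z^\top AZ/4}=\det(I-A/2)^{-1/2}\le e^{\tr A/2}.
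\]
Apply the Donsker--Varadhan inequality to $\sum_h(\sigma_h^\top A_h\sigma_h/4-\tr A_h/2)$ to get the first claim. For the second, take $A_h=a_ha_h^\top/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The learner's Gram matrices are block diagonal. In the block used by $x$ at step $h$, write the Gram matrix of $\mathcal D$ as $I+S_h$. Let $y$ indicate a move to $g$, and let $\chi_h=\sum\phi\,(y-\frac12-\eta\langle a,\sigma_h\rangle)$, summed over the $n_h$ visits.

Because $d\ge C\log(H/\epsilon)$, the following hold together with probability at least $0.9$.
\begin{enumerate}
\item[(a)] Among the first $K$ episodes at most $N_*$ are full, and every $\lfloor N_*/2\rfloor$ consecutive ones include a full one.
\item[(b)] We have $n_h\le6N_*/H$ for all $h$. If $\mathcal D$ has at least $N_*$ entries, then $n_h\ge N_*/(4H)$ for $2\le h\le H'$. In that case there are also at least $N_*/8$ samples of $e_{\rm safe}$ at step $1$, of $e_w$ at each step $h\le H'$, and of $e_g$ at each step $h\ge2$.
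\item[(c)] At each step, every transition frequency from $e_{\rm safe}$, $e_w$ or $x$ that is based on at least $N_*/(4H)$ samples is within $\alpha/500$ of the average of the corresponding conditional probabilities.
\item[(d)] $\|\chi_h\|_{(I+S_h)^{-1}}^2\le7cq$ for all $h$.
\end{enumerate}
Here (a) follows from a Chernoff bound and $pN_*=\Omega(cq^2)$. Part (b) follows from Chernoff bounds for the first $N_*$ episodes and for the first $N_*$ and $3N_*$ entries. Part (c) is Azuma's inequality summed over sample sizes, since $\alpha^2N_*/H=\Omega(cq^2)$. Part (d) follows from Lemma~\ref{lem:known}(c), since Hadamard's inequality gives $\log\det(I+S_h)\le\log(1+n_h)+q\eta^2n_h$, and $q\eta^2n_h\le6cq$.

Let $A_h$ be the block of $(I+S_h)^{-1}S_h$ on the $q$ action coordinates. Then $0\preceq A_h\preceq I$ and $\sum_h\tr A_h\le q\eta^2\sum_hn_h\le3cqH$. Let $\bar a_h$ be the average action over the $n_h$ visits, or zero if there are none. Set
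\[
Y_h=\frac{|\langle\bar a_h,\sigma_h\rangle|}q+\frac2{\sqrt q}\Big(1+\sqrt{\sigma_h^\top A_h\sigma_h}+\sqrt{7cq}\Big).
\]
Let $a_h$ be the mean actions of the output if $\tau=K$, and zero otherwise. By Lemma~\ref{lem:info} and Cauchy--Schwarz, both $\frac1H\sum_hY_h$ and the left side of \eqref{eq:fail} have expectation $O(\sqrt{c+1/q})$. For small $c$, Markov's inequality then shows that with probability at least $0.9$, \eqref{eq:fail} holds and $\frac2H\sum_hY_h\le1/20$. It remains to show that these events and (a)--(d) force $\tau=K$.

\emph{Case (iii) does not occur.} Suppose $\mathcal D$ has at least $N_*$ entries. The ridge regression of $y$ at step $h$ has coefficients
\[
u_0e_x+u=(I+S_h)^{-1}\big(S_h(e_x+\sigma_h)+\chi_h\big),
\]
so $\|u\|\le1+\sqrt{\sigma_h^\top A_h\sigma_h}+\sqrt{7cq}$. The normal equation for $u_0$ is $(n_h+4)u_0/2=\sum(y-\eta\langle u,a\rangle)$. Hence $u_0/2\le\bar y+\eta\|u\|_1$, where $\bar y$ is the mean of $y$. By (c), every prediction $u_0/2+\eta\langle u,a\rangle$ is at most $1/2+\alpha/500+\alpha Y_h$.

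The fitted value of $z$ is $0$, and that of $g$ lies in $[0,\rho]$. The fitted value of $e_w$ at a step $h<H'$ is at most a convex combination of the next fitted values of $x$ and $w$, with weight at most $2/H$ on $x$. At step $H'$ it is at most $\rho(1/2+\alpha/500)$. So the fitted value of entering is at most
\[
\rho\Big(\frac12+\frac\alpha{500}+\frac{2\alpha}H\sum_hY_h\Big)<\rho\Big(\frac12+\frac\alpha{10}\Big).
\]
By (b), ridge shrinkage along the safe route costs at most a factor $1-8/N_*$ per step. The fitted value of the safe option is therefore at least
\[
\rho\Big(1-\frac{8H}{N_*}\Big)\Big(\frac12+\frac\alpha8-\frac\alpha{500}\Big)\ge\rho\Big(\frac12+\frac\alpha{10}\Big).
\]
The fit strictly prefers the safe option, so (iii) fails at $\tau$.

\emph{Case (ii) does not occur.} Every fit to data that end between the $N_*$-th entry and $\tau$ prefers the safe option. By (a), the repositioning policy is such a fit within $N_*/2+2$ episodes of that entry. After that, only full episodes can enter. The number of entries is thus at most $N_*+(N_*/2+2)+N_*<3N_*$.

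With probability at least $0.8$, therefore, $\tau=K$ and the output satisfies \eqref{eq:fail}. This is an average over $\sigma$, so it holds for some fixed $\sigma$.
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_k\in[0,M]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\delta'$:
\[
\sum_t\bar X_t\le2\sum_tX_t+2M\log(1/\delta'),\qquad\sum_tX_t\le2\sum_t\bar X_t+M\log(1/\delta').
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. So $\exp(\sum_t(\bar X_t/2-X_t)/M)$ and $\exp(\sum_t(X_t-2\bar X_t)/M)$ have mean at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Weighted regression]\label{lem:reg}
Let $(s_i,a_i,\omega_i,s_i')_{i\le n}$ be a sequence in which $s_i'\sim\PP_h(\cdot|s_i,a_i)$ given the past and $(s_i,a_i,\omega_i)$. Put $\phi_i=\phi(s_i,a_i)$, $\eta_i(f)=f(s_i')-\PP_hf(s_i,a_i)$ and $\Lambda_t=\lambda'I+\sum_{i\le t}\omega_i\phi_i\phi_i^\top$. Suppose that $\omega_i$ and $1/\lambda'$ lie in $(0,e^{C\iota}]$. Let $\mathcal F$ be a fixed class of functions bounded by $4$. Suppose that for each $\alpha\in(0,1)$ it has a sup-norm $\alpha$-net of log-size at most $CD(\iota+\log\frac1\alpha)$, where $d\le D\le d^2$. With probability at least $1-e^{-10\iota}$, for all $t$ and $f\in\mathcal F$,
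\[
\Big\|\sum_{i\le t}\omega_i\phi_i\eta_i(f)\Big\|_{\Lambda_t^{-1}}\le C\big(\sqrt{D\iota\,\mathsf v}+D\iota\,\mathsf b+1/n\big),
\]
where $\mathsf v=\max_{i\le t}\omega_i\Var_hf(s_i,a_i)$ and $\mathsf b=\|f\|_\infty\max_{i\le t}\omega_i\|\phi_i\|_{\Lambda_t^{-1}}$.
\end{lemma}
\begin{proof}
Fix $z$, $f$ and $u>0$, and let
\[
X_i=\omega_i\langle z,\phi_i\rangle\eta_i(f)\,\one\{2u\,\omega_i|\langle z,\phi_i\rangle|\,\|f\|_\infty\le1\}.
\]
The indicator is determined before $s_i'$ is drawn, and $|uX_i|\le1$. Write $\E_i$ for expectation over $s_i'$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_{i\le t}(uX_i-u^2\E_iX_i^2)$ is a supermartingale.

Take nets of $\mathcal F$ and of $\{\|z\|\le\lambda'^{-1/2}\}$ with mesh $e^{-C\iota}$, and let $u$ range over the powers of two in $[e^{-C\iota},e^{C\iota}]$. By Ville's inequality and a union bound, with the stated probability,
\[
\sum_{i\le t}X_i\le u\sum_{i\le t}\E_iX_i^2+CD\iota/u
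\]
for all these choices and all $t$.

The norm in the lemma equals $\sum_{i\le t}\omega_i\langle z,\phi_i\rangle\eta_i(f)$ for some $z$ with $\|z\|_{\Lambda_t}=1$. For this $z$,
\[
\sum_{i\le t}\omega_i^2\langle z,\phi_i\rangle^2\Var_hf(s_i,a_i)\le\mathsf v,\qquad\max_{i\le t}\omega_i|\langle z,\phi_i\rangle|\,\|f\|_\infty\le\mathsf b.
\]
For a fine enough mesh, moving $(z,f)$ to the nearest net point changes each of these three quantities by at most $\alpha'=e^{-8\iota}$. Take the largest power of two $u$ that is at most $\min\{\sqrt{D\iota/(\mathsf v+\alpha')},\,1/(2\mathsf b+2\alpha')\}$. All indicators then equal one, and the claim follows.
\end{proof}

\begin{lemma}[Published inequalities]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] (Matrix Bernstein inequality \cite{tropp}.) Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq b^2I$ and $\sum_i\E Y_i\preceq I$. For $u>0$,
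\[
\Pr\Big(\Big\|\sum_i(Y_i-\E Y_i)\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2b^2(1+u/3)}\Big).
\]
\item[(b)] (Zhai \cite{zhai}.) Let $X_1,\dots,X_k\in\mathbb R^D$ be i.i.d.\ and centered, with $\|X_i\|\le M$. Let $Z$ be a centered Gaussian vector with the same covariance. Then the quadratic Wasserstein distance satisfies
\[
\mathcal W_2\Big(k^{-1/2}\sum_iX_i,\ Z\Big)\le\frac{5\sqrt D\,M(1+\log k)}{\sqrt k}.
\]
\item[(c)] (Self-normalized bound \cite{abbasi}.) Let $\phi_i$ be predictable vectors, let $\eta_i$ be conditionally centered and $1/2$-sub-Gaussian, and put $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top$. With probability at least $1-\delta'$, for all $t$,
\[
\Big\|\sum_{i\le t}\phi_i\eta_i\Big\|_{\Lambda_t^{-1}}^2\le\tfrac14\log\det\Lambda_t+\tfrac12\log(1/\delta').
\]
\end{enumerate}
\end{lemma}

\end{document}
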